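# The Degrees of Freedom Cost of Individual-Level Covariates in Clustered RCTs: Design-Based Methods with More Covariates than Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts of clustered RCTs often charge one cluster degree of freedom for each covariate, even when the regression uses individual-level data. This charge limits the number of covariates and motivates covariate selection. This article finds the actual cost. Suppose that $k$ covariates follow a two-level normal model with intraclass correlations at most $\rho$, and that the outcome residuals are at least as clustered as the covariates. With $n$ individuals in clusters of equal size, we prove that estimating the covariate slopes multiplies the variance of the average treatment effect (ATE) estimator by at most
$$\frac{n-3}{n-k-3}\left(1+\frac{\rho}{4(1-\rho)}\right).$$
This finite-sample bound does not involve the number of clusters, $m$. For large clusters and a common intraclass correlation, the cost peaks at $k=m/\rho$ and then declines, with a peak of 2.7 percent when $\rho=0.1$. We also prove a design-based central limit theorem and give a conservative variance estimator, both of which allow $k>m$. Finally, for a leave-one-cluster-out estimator with large clusters, we show that the constant $\rho/\{4(1-\rho)\}$ requires neither normality, linearity, nor sparsity.

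## 1. Introduction

Clustered randomized controlled trials (RCTs) typically have many individuals, many baseline measures, and few clusters. Regression adjustment improves precision, but the slopes must be estimated. For an individually randomized trial with $n$ units and $k$ normal covariates, this multiplies the variance of the ATE estimator by $(n-3)/(n-k-3)$.[1] For a regression on $m$ cluster means, the factor is $(m-3)/(m-k-3)$, which quickly becomes prohibitive.

Schochet[2] addresses this problem with a Lasso-OLS hybrid. Lasso first selects a few covariates from the cluster means, and weighted least squares (WLS) is then run on the individual-level data. The second-stage variance formula subtracts one cluster degree of freedom per covariate and requires $k<m-2$. Schochet observes that the true loss is usually smaller, but does not quantify it. This raises a question about the hybrid. How much does a covariate cost in the second stage, and what would be lost by skipping selection and keeping them all?

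One might expect each covariate to cost a fixed fraction of a cluster, so that the degrees of freedom run out later but still run out. We show that the clustering cost is instead bounded. With large clusters, the first covariates cost $\rho^2$ degrees of freedom each, where $\rho$ is their intraclass correlation (ICC). The total reaches a maximum of about $\rho m/4$ and then falls.

We give three results. Theorem 1 is a finite-sample bound for the usual second-stage estimator under the two-level normal covariate model used in Schochet's simulations, with arbitrary correlations among covariates. Theorem 2 gives design-based inference for fixed covariates, which may outnumber the clusters. Theorem 3 bounds the cost without a covariate or outcome model.

This article contributes to three literatures. First, design-based theory for regression adjustment in clustered RCTs treats $k$ as fixed,[3,4] as does its recent random-design counterpart.[5] The cost studied here vanishes in that limit. Raudenbush[6] and Schochet[7] compare individual-level and aggregate analyses and document the disadvantage of aggregation. Scott and Holt[8] show how covariate and residual ICCs jointly affect least squares slopes. We are not aware of an earlier bound on the clustering cost that is uniform in $k$.

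Second, Lei and Ding[9] and Lu et al.[10] allow a growing number of covariates in non-clustered RCTs, but fewer covariates than randomized units. Lasso adjustments allow more, under sparsity[11] or by showing that the fitted predictions stabilize.[12] We allow more covariates than randomized units with no penalty, in a regime where slope estimation affects the variance at first order. Leave-one-out adjustment is due to Aronow and Middleton[13] and Wu and Gagnon-Bartsch.[14] Our variance estimator resembles those used for jackknife instrumental variables.[15]

Third, an individual-level regression acts on the cluster means as a ridge regression, with the within-cluster sums of squares as the penalty. The limiting curve in Corollary 1 is therefore the known variance of isotropic ridge regression.[16,17] Related asymptotics for least squares pooled over two populations appear in Yang et al.[18] What we add is the finite-sample inequality of Theorem 1 and the distribution-free inequality behind Theorem 3.

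Section 2 defines the estimators. Section 3 treats normal covariates, Section 4 discusses inference, and Section 5 removes the model. Section 6 concludes. Proofs are in the appendices.

## 2. Design-Based Estimators with Individual-Level Covariates

There are $m$ clusters, of which $mp$ are assigned to treatment completely at random. Let $q=1-p$, let $T_j$ be the treatment indicator, and let $\xi_j=T_j-p$. Individual $i$ in cluster $j$ has covariates $\mathbf x_{ij}\in\mathbb R^k$, potential outcomes $Y_{ij}(1)$ and $Y_{ij}(0)$, and observed outcome $y_{ij}=Y_{ij}(T_j)$. Cluster $j$ contains $n_j$ individuals, and $n=\sum_j n_j$.

We give individuals weight $1/n_j$, so that clusters count equally. For an individual-level array $f$, write $\bar f_j$ for its mean in cluster $j$ and $\bar{\bar f}=m^{-1}\sum_j\bar f_j$. We use the norms
$$\|f_j\|^2=\frac1{n_j}\sum_i f_{ij}^2,\qquad \|f\|^2=\sum_j\|f_j\|^2,$$
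with the associated inner product. Euclidean norms are written $|\cdot|$. For matrices and linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\tau=Y(1)-Y(0)$. The ATE is $\beta=\bar{\bar\tau}$. With $d=\tau-\beta$ and $y^*=pY(1)+qY(0)$,
$$y_{ij}=y^*_{ij}+\beta\xi_j+d_{ij}\xi_j. \tag{1}$$

Let $P$ be the orthogonal projection onto the affine functions of the covariates, and let $P_{jj}$ be its diagonal block for cluster $j$. Let $1_j$ be the indicator of cluster $j$. We call $h_j=\langle 1_j,P1_j\rangle$ the cluster leverage and write $\bar h$ for its average.

We consider estimators of the form
$$\hat\beta=\frac{\xi'\mathcal Ry}{\xi'\mathcal RT}, \tag{2}$$
where $\mathcal R$ maps an individual-level array to $m$ cluster residuals. There are two cases.

* **WLS.** Here $(\mathcal Rf)_j$ is the mean of $f-Pf$ in cluster $j$, divided by $1-\bar h$. The divisor cancels in (2), so $\hat\beta$ is the treatment coefficient in the individual-level WLS regression. This is the second-stage estimator of the hybrid.
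* **Leave-one-cluster-out (LOO).** Here $(\mathcal Rf)_j=\bar f_j-\hat\alpha^{(j)}-\bar{\mathbf x}_j'\hat{\boldsymbol\gamma}^{(j)}$, where the coefficients come from the WLS regression of $f$ on the covariates without cluster $j$.

We assume that these regressions have full rank. This is a condition on the individual-level data and is compatible with $k>m$.

## 3. The Cost of Normal Covariates

### 3.1. A finite-sample bound

Fix $\rho\in[0,1)$ and put $\theta=\rho/(1-\rho)$. We assume:

(C1) There are $m\ge3$ clusters of common size $n_0\ge2$. The covariates are $\mathbf x_{ij}=\mathbf b_j+\mathbf z_{ij}$, where all $\mathbf b_j\sim N(\mathbf 0,\Sigma_b)$ and $\mathbf z_{ij}\sim N(\mathbf 0,\Sigma_z)$ are independent of each other and of $T$. The matrix $\Sigma_z$ is nonsingular and $\Sigma_b\preceq\theta\Sigma_z$.

(C2) $Y_{ij}(t)=\mathbf x_{ij}'\boldsymbol\gamma+u_{ij}(t)$, where $\boldsymbol\gamma$ and the arrays $u(1)$ and $u(0)$ are fixed and otherwise arbitrary.

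The last part of (C1) says that every linear combination of the covariates has ICC at most $\rho$.

The benchmark $\hat\beta^o$ is the treatment-control difference in means of $y-\mathbf x'\boldsymbol\gamma$, which uses the true slopes. Consider the analysis of variance of $u_{ij}(T_j)$. Let $MS_B>0$ be the expected mean square between clusters within arms, and let $MS_W$ be the expected mean square within clusters. Put
$$F=MS_B/MS_W\in(0,\infty],\qquad \phi=1+n_0\theta.$$
The inequality $F\ge\phi$ says that the residual ICC, $(F-1)/(F-1+n_0)$, is at least $\rho$.

We define the cost of the covariates as
$$\mathcal C=\frac{E(\hat\beta-\beta)^2-E(\hat\beta^o-\beta)^2}{MS_B/(npq)},$$
with expectations over the covariates and the assignment. For constant treatment effects, the denominator equals $\mathrm{Var}(\hat\beta^o)$, so $1+\mathcal C$ is the ratio of the two variances.

Finally, let $B$ and $W$ be the covariate matrices of sums of squares and products between clusters within arms and within clusters. Let $r_1,\dots,r_k\in[0,1]$ be the eigenvalues of $(B+W)^{-1}B$.

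**Theorem 1.** Assume (C1), (C2), and $k\le n-4$. Then the WLS estimator is unbiased, and
$$\mathcal C\le\frac1{n-k-3}\,E\sum_{s=1}^k\left[r_s+\frac\phi F(1-r_s)+\Big(1-\frac1F\Big)n_0\theta\,r_s(1-r_s)\right], \tag{3}$$
with equality if $\Sigma_b=\theta\Sigma_z$. Consequently,
$$\mathcal C\le\frac{k\max(1,\phi/F)+(m-2)n_0\theta/4}{n-k-3}. \tag{4}$$
If $F\ge\phi$, then
$$1+\mathcal C\le\frac{n-3}{n-k-3}\left(1+\frac{\rho}{4(1-\rho)}\right). \tag{5}$$

*Remark 1.* The first factor in (5) is the factor for an individually randomized trial. Each covariate thus costs one individual, and clustering adds a single bounded charge for all covariates together. If the residuals are less clustered than the covariates, (4) raises the charge per covariate to at most $\phi/F$ individuals.

Table 1 evaluates (5) for the values of $m$, the numbers of candidate covariates, and the ICC in Schochet's simulations.[2]

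**Table 1.** Variance inflation from using all $k$ covariates, with constant effects, $\rho=0.1$, $n_0=60$, and $F\ge\phi$.

| $m$ | $k=10$: cluster-mean regression | $k=10$: bound (5) | $k=80$: cluster-mean regression | $k=80$: bound (5) |
|---|---|---|---|---|
| 20 | 2.43 | 1.037 | undefined | 1.102 |
| 40 | 1.37 | 1.033 | undefined | 1.064 |
| 80 | 1.15 | 1.030 | undefined | 1.046 |

*Remark 2.* One could instead estimate the slopes from within-cluster variation alone. Step 1 of Appendix A and the inverse Wishart mean give that estimator the cost $(\phi/F)k/(n-m-k-1)$, for $k<n-m-1$. It avoids the clustering charge by discarding the cluster means. Theorem 1 shows that the usual regression, which does fit the cluster means, is nearly as safe.

### 3.2. The most costly number of covariates

**Corollary 1.** Assume (C1) and (C2) with $\Sigma_b=\theta\Sigma_z$ and $\theta>0$ fixed. Let $m,n_0\to\infty$ with $k/m\to\kappa\in(0,\infty)$ and $\phi/F$ bounded. Then
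$$\mathcal C\to\frac{\theta\mu(1-\mu)}{1+\theta\mu^2},\qquad\text{where }\mu\in(0,1)\text{ solves }1-\mu=\frac{\kappa\theta\mu}{1+\theta\mu}. \tag{6}$$
This limit behaves like $\rho^2\kappa$ as $\kappa\to0$ and like $1/\kappa$ as $\kappa\to\infty$. It increases up to $\kappa=1/\rho$ and decreases afterward. Its maximum is
$$\mathcal C_{\max}=\frac12\left(\frac1{\sqrt{1-\rho}}-1\right). \tag{7}$$

*Remark 3.* Since $\mathcal C_{\max}=\theta/4-\theta^2/16+O(\theta^3)$, the constant $1/4$ in (5) cannot be reduced. At $\rho=0.1$, the maximum is $0.0270$ and $\theta/4=0.0278$. Defining the degrees of freedom lost, $\nu$, by $1+\mathcal C=m/(m-\nu)$ gives $\nu\approx\rho^2k$ for small $k/m$, and a limiting maximum of
$$\frac{\nu}{m}=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}.$$

*Remark 4.* The decline has a simple explanation. Overfitting shrinks the cluster residuals of the outcome and of the treatment indicator. With very many covariates, the shrinkage is nearly the same in all directions, so it cancels in the ratio (2).

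## 4. Design-Based Inference with More Covariates than Clusters

We now treat covariates and potential outcomes as fixed, so that only $T$ is random. For an array $f$, let $A(f)$ be the $m\times m$ matrix whose $j$th column is $\mathcal R(f1_j)$. Both estimators satisfy $\mathcal R1=0$ and $\mathrm{tr}\,A(1)=m$.

Let $\Pi$ subtract the mean from a vector in $\mathbb R^m$. Define
$$A=A(d),\qquad e=\mathcal Ry^*,\qquad a=\Pi\{e+(q-p)\,\mathrm{diag}(A)\},$$
$$V=\frac1m\left[\frac{|a|^2}{pq}+\sum_{j\ne l}\big(A_{jl}^2+A_{jl}A_{lj}\big)\right]. \tag{8}$$
To estimate $V$, put $\hat f=y-\hat\beta\xi-\bar{\bar y}$, $\hat r=\Pi\mathcal R\hat f$, and $\hat A=A(\hat f)$, and let
$$\hat V=\frac{m}{(\xi'\mathcal RT)^2}\left[\sum_j\xi_j^2\hat r_j^2+\sum_{j\ne l}\xi_j\xi_l\hat A_{jl}\hat A_{lj}\right]. \tag{9}$$

**Theorem 2.** Assume that, for some constant $C$, as $m\to\infty$:

(C3) $p,q\ge1/C$ and $|Y_{ij}(t)|\le C$.

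(C4) $\|\mathcal R\|\le C$.

(C5) $V\ge1/C$, $\max_je_j^2=o(m)$, and $\mathrm{tr}A=O(\sqrt m)$.

Then
$$\frac{\sqrt m\,(\hat\beta-\beta-m^{-1}\mathrm{tr}A)}{\sqrt V}\xrightarrow{d}N(0,1),\qquad \hat V=V+\frac1m\sum_jA_{jj}^2+o_p(1).$$
If $\mathrm{tr}A=o(\sqrt m)$, the interval $\hat\beta\pm z_{1-\alpha/2}(\hat V/m)^{1/2}$ therefore has asymptotic coverage at least $1-\alpha$.

*Remark 5.* No condition refers to $k$. For WLS, (C4) holds when $\bar h$ is bounded away from one. For LOO, it holds when $\max_j\|P_{jj}\|$ is bounded away from one, because the vector of held-out residuals in cluster $j$ is
$$(I-P_{jj})^{-1}(f-Pf)_j. \tag{10}$$
Both conditions can be checked from baseline data.

*Remark 6.* For LOO, $A_{jj}=\bar d_j$. Thus $\mathrm{tr}A=0$ under any pattern of effects, and $\hat V$ is conservative by the usual Neyman term, the variance of the cluster-level effects. For WLS, $\mathrm{tr}A=0$ under constant effects. When effects vary only between clusters, $\mathrm{tr}A=-\sum_jh_j\bar d_j/(1-\bar h)$, a clustered version of the leverage bias of Lei and Ding.[9]

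*Remark 7.* Let $R^2$ come from the individual-level regression of $T$ on the covariates. For WLS, the first term of (9) is the usual two-sample residual variance multiplied by $(1-R^2)^{-2}$. Equation (4) of Schochet[2] uses, to first order, the multiplier $\{(1-R^2)(1-k/m)\}^{-1}$. Under constant effects, the second term of (9) is negligible. That formula then becomes consistent, and usable for $k>m$, if $k$ is replaced by $mR^2$.

## 5. The Cost of Covariates without a Model

Suppose now that the clusters, including their sizes, covariates, and potential outcomes, are independent draws from a distribution that may change with $m$. Dependence within clusters is unrestricted. Let
$$\dot{\mathbf x}_{ij}=\mathbf x_{ij}-\bar{\mathbf x}_j,\qquad W_j=\frac1{n_j}\sum_i\dot{\mathbf x}_{ij}\dot{\mathbf x}_{ij}'.$$
Assume that $EW_j$ is nonsingular. The estimators are invariant to affine changes of the covariates, so we take $E\bar{\mathbf x}_j=\mathbf 0$ and $EW_j=I$. We assume:

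(C6) $E\bar{\mathbf x}_j\bar{\mathbf x}_j'\preceq\theta I$ for a fixed $\theta>0$.

(C7) $k=O(m)$, $\max_j|\bar{\mathbf x}_j|^2=O_p(m)$, and $E(\mathbf c'\bar{\mathbf x}_j)^4\le C$ for all unit vectors $\mathbf c$.

(C8) $\|W_j\|\le K_m$ almost surely, where $K_m\log(2k)=o(m)$.

Condition (C6) says that cluster means account for at most a fraction $\rho=\theta/(1+\theta)$ of the variance of any covariate combination. Condition (C7) allows $k$ to be any multiple of $m$. Condition (C8) says that no cluster dominates the within-cluster variation. If $\|W_j\|$ is of order $1+k/n_j$, it holds when cluster sizes grow faster than $\log m$.

The benchmark now uses the population within-cluster slope,
$$\boldsymbol\gamma_W=E\Big[\frac1{n_j}\sum_i\dot{\mathbf x}_{ij}y^*_{ij}\Big].$$
Put $u_{ij}=y_{ij}^*-E\bar y_j^*-\mathbf x_{ij}'\boldsymbol\gamma_W$, $\sigma_u^2=E\bar u_j^2$, and $\sigma_\tau^2=\mathrm{Var}(\bar\tau_j)$. The difference in means of $y-\mathbf x'\boldsymbol\gamma_W$ has asymptotic design-based variance $V^o/m$, where
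$$V^o=\frac{Et_j^2}{pq},\qquad t_j=\bar u_j+(q-p)(\bar\tau_j-E\bar\tau_j).$$

**Theorem 3.** Assume (C3) and (C6)–(C8).

(a) For LOO, conditions (C4) and (C5) hold in probability, apart from the lower bound on $V$, and
$$V\le V^o+\theta\left[\frac{(\sigma_u+2|q-p|\sigma_\tau)^2}{4pq}+\frac{\sigma_\tau^2}2\right]+o_p(1). \tag{11}$$
In particular, if the cluster-level effects are constant, then
$$V\le\left(1+\frac{\rho}{4(1-\rho)}\right)V^o+o_p(1). \tag{12}$$

(b) The same bounds hold for WLS if $\max_j|h_j-\bar h|\to0$ in probability.

*Remark 8.* With $p=1/2$ and arbitrary effects, (11) gives $V+\sigma_\tau^2\le(1+\theta/2)(V^o+\sigma_\tau^2)+o_p(1)$. At $\rho=0.1$, the LOO interval is therefore asymptotically at most 2.8 percent wider than the Neyman interval that uses $\boldsymbol\gamma_W$.

*Remark 9.* The key step is an inequality for ridge regression that may be useful elsewhere. Let $(\mathbf x_j,y_j)$ be independent and identically distributed with $Ey^2<\infty$ and $E\mathbf x\mathbf x'\preceq\theta I$. Let $\hat{\boldsymbol\gamma}$ minimize $m^{-1}\sum_j(y_j-\mathbf x_j'\boldsymbol\gamma)^2+|\boldsymbol\gamma|^2$. Its expected squared prediction error is at most $(1+\theta/4)Ey^2$, for every sample size and dimension. This is Step 4 of Appendix C, with no remainder terms.

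*Remark 10.* The constant $1/4$ in (12) is also the best possible. Take $W_j=I$, $\bar{\mathbf x}_j\sim N(\mathbf 0,\theta I)$, and both potential outcomes equal to an independent random sign shared within each cluster. Step 3 of Appendix C gives $V/V^o=1+\theta|\hat{\boldsymbol\gamma}|^2+o_p(1)$. The middle term is bounded, and its mean converges to (6) by the calculation in the proof of Corollary 1.

*Remark 11.* Part (b) needs a leverage condition. Modify the last example by setting $\bar{\mathbf x}_j=\mathbf 0$ with probability $\pi$. Up to a rank-one term, WLS multiplies cluster-constant arrays by $M=(I+\bar X\bar X'/m)^{-1}$, where $\bar X$ has rows $\bar{\mathbf x}_j'$. Hence $V/V^o=m\,\mathrm{tr}(M^2)/(\mathrm{tr}M)^2+o_p(1)$. As $k/m$ grows, $M$ remains the identity on the clusters with zero means and tends to zero on the others, so the ratio approaches $1/\pi$. The LOO estimator still obeys (12).

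## 6. Conclusions

The number of clusters does not limit the number of individual-level covariates that a clustered RCT can use. Under the conditions of bound (5), each covariate costs one individual, and clustering multiplies the variance by at most a further $1+\rho/\{4(1-\rho)\}$. For weakly clustered covariates, keeping all of them is therefore nearly as precise as knowing their slopes. This strategy can be fully pre-specified, and Theorem 2 supplies its standard errors.

The results have limits. They do not cover cluster-level covariates, for which $\rho=1$ and selection remains useful. The benchmark in Theorem 3 uses the within-cluster slope, which need not be the best adjustment when between-cluster and within-cluster slopes differ. We have weighted clusters equally, and Theorem 1 also assumes equal cluster sizes. Finally, the coverage guarantee is asymptotic in $m$, and we have not studied its accuracy with few clusters.

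## Appendix A. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1**

By a linear change of covariates, take $\Sigma_z=I$. Put $\Sigma=I+n_0\Sigma_b$, so that $I\preceq\Sigma\preceq\phi I$. Write $S=B+W$ and $\omega=1/F$.

*Step 1: Reduction to a trace.* Condition on $T$. Choose an orthonormal basis of $\mathbb R^n$ consisting of the constant vector, the treatment contrast, $m-2$ other cluster-constant vectors, and $n-m$ within-cluster contrasts. In this basis the covariate rows are independent. The treatment row $\mathbf x_0$ and the $m-2$ rows of the between block $X_B$ are $N(\mathbf 0,\Sigma)$. The rows of the within block $X_W$ are $N(\mathbf 0,I)$. Moreover, $B=X_B'X_B$ and $W=X_W'X_W$.

Let $u_B$ and $u_W$ be the corresponding coordinates of $u_{ij}(T_j)$. Then
$$\hat\beta=\hat\beta^o-\frac{\mathbf x_0'S^{-1}(X_B'u_B+X_W'u_W)}{\sqrt{npq}}.$$
The joint density of $(X_B,X_W)$ is bounded by a multiple of the density of $n-2$ independent $N(\mathbf 0,\phi I)$ rows. Since $n-2\ge k+2$, the inverse Wishart mean is finite, so $E\|S^{-1}\|<\infty$.

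The correction term has mean zero given $T$, because $\mathbf x_0$ is independent of the other rows. This proves unbiasedness. Given $B$ and $W$, the blocks $X_B$ and $X_W$ are separately invariant under left multiplication by orthogonal matrices. Hence $X_B'u_B+X_W'u_W$ has conditional second moment
$$\frac{|u_B|^2}{m-2}B+\frac{|u_W|^2}{n-m}W.$$
The law of $(B,W)$ does not depend on $T$. Averaging over $T$ gives
$$\mathcal C=E\,\mathrm{tr}(\Sigma\Gamma),\qquad \Gamma=S^{-1}(B+\omega W)S^{-1}. \tag{A.1}$$

*Step 2: An exact identity.* We show that
$$(n-k-3)\,E\,\mathrm{tr}(\Sigma\Gamma)=E\,\mathrm{tr}(\Gamma B)+E\,\mathrm{tr}(\Sigma\Gamma W). \tag{A.2}$$
The method is Gaussian integration by parts, as in Stein[19] and Haff.[20]

List the rows of $X_B$ and $X_W$ as $\mathbf v_1,\dots,\mathbf v_{n-2}$. Let $\omega_i=1$ for between rows and $\omega_i=\omega$ for within rows. Integration by parts shows that $E\,\mathrm{div}_{\mathbf v_i}(\Sigma\Gamma\mathbf v_i)$ equals $E\mathbf v_i'\Gamma\mathbf v_i$ for a between row and $E\mathbf v_i'\Sigma\Gamma\mathbf v_i$ for a within row. These expectations sum to the right side of (A.2).

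To compute the divergences, note that a change in $\mathbf v_i$ gives
$$d\Gamma=-S^{-1}(dS)\Gamma-\Gamma(dS)S^{-1}+\omega_iS^{-1}(dS)S^{-1}.$$
The derivative of $S$ in coordinate $s$ of $\mathbf v_i$ is $\mathbf e_s\mathbf v_i'+\mathbf v_i\mathbf e_s'$, where $\mathbf e_s$ is a coordinate vector. For symmetric $G$ and $H$,
$$\sum_s\mathbf e_s'\Sigma G(\mathbf e_s\mathbf v'+\mathbf v\mathbf e_s')H\mathbf v=\mathrm{tr}(\Sigma G)\,\mathbf v'H\mathbf v+\mathbf v'H\Sigma G\mathbf v.$$
We have $\sum_i\mathbf v_i\mathbf v_i'=S$ and $\sum_i\omega_i\mathbf v_i\mathbf v_i'=S\Gamma S$. After summation over $i$, the three terms of $d\Gamma$ therefore contribute
$$-\mathrm{tr}(\Sigma S^{-1})\mathrm{tr}(\Gamma S)-\mathrm{tr}(\Sigma\Gamma),\qquad -(k+1)\mathrm{tr}(\Sigma\Gamma),\qquad \mathrm{tr}(\Sigma S^{-1})\mathrm{tr}(\Gamma S)+\mathrm{tr}(\Sigma\Gamma).$$
The first and third cancel. Differentiating the final factor $\mathbf v_i$ adds $(n-2)\mathrm{tr}(\Sigma\Gamma)$, which gives (A.2).

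To justify these operations, condition on all rows but one. The remaining rows have full rank almost surely, so the vector field is smooth, and it and its derivatives grow at most polynomially. Since $\mathbf v_i'S^{-1}\mathbf v_i\le1$ and $\Gamma\preceq\max(1,\omega)S^{-1}$, every term is bounded by a multiple of $\|S^{-1}\|+\|S\|$, which is integrable.

*Step 3: Replacing $\Sigma$ by $\phi I$.* Let $J=S^{-1}W$. Then $\Gamma W=g(J)$, where $g(x)=x(1-x+\omega x)$ is nonnegative on $[0,1]$. The matrix $g(J)$ need not be symmetric, so the comparison requires an argument.

Work in an orthonormal eigenbasis of $B$. If $B$ is invertible, then
$$g(J)=B^{-1/2}\,g\big(I-B^{1/2}S^{-1}B^{1/2}\big)\,B^{1/2}.$$
The middle factor is positive semidefinite, and conjugation by a diagonal matrix preserves diagonal entries. Thus $g(J)$ has a nonnegative diagonal in this basis. The same holds for singular $B$, by replacing it with $B+\delta I$ and letting $\delta\downarrow0$.

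For any diagonal sign matrix $D$ in this basis, the map $W\mapsto DWD$ preserves the law of $W$ given $B$. It sends $g(J)$ to $Dg(J)D$. Averaging over all $D$ replaces $g(J)$ by its diagonal part, which is positive semidefinite. Therefore
$$E\,\mathrm{tr}(\Sigma\Gamma W)\le\phi\,E\,\mathrm{tr}(\Gamma W),$$
with equality if $\Sigma=\phi I$.

*Step 4: Conclusion.* Combining these steps,
$$(n-k-3)\,\mathcal C\le E\sum_s\{r_s+\omega(1-r_s)\}\{r_s+\phi(1-r_s)\}.$$
Each summand equals $r_s+\omega\phi(1-r_s)+(1-\omega)(\phi-1)r_s(1-r_s)$, which proves (3). At most $m-2$ of the $r_s$ are nonzero, and $r_s(1-r_s)\le1/4$. This proves (4). Finally, (5) follows from $(m-2)n_0\le n-3$. ∎

**Proof of Corollary 1**

Equality holds in (3). Since $k/n\to0$, $F\to\infty$, and $\phi/F$ is bounded,
$$\mathcal C=\frac\theta m\,E\sum_sr_s(1-r_s)+o(1).$$
The ratios $r_s/(1-r_s)$ are the eigenvalues of $W^{-1}B$. Here $\|W/(n-m)-I\|\to0$ in probability, and $B=\phi Z'Z$ for an $(m-2)\times k$ standard normal matrix $Z$. The nonzero ratios therefore equal $\theta\lambda_s\{1+o_p(1)\}$ uniformly, where the $\lambda_s$ are eigenvalues of $ZZ'/m$.

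By the Marchenko–Pastur theorem,[21] $m^{-1}\mathrm{tr}(I+\theta ZZ'/m)^{-1}$ converges in probability to the solution $\mu(\theta)$ of the equation in (6). These functions are convex in $\theta$, so their derivatives also converge. Implicit differentiation gives
$$\frac1m\sum_s\frac{\theta\lambda_s}{(1+\theta\lambda_s)^2}\xrightarrow{p}-\theta\mu'(\theta)=\frac{\mu(1-\mu)}{1+\theta\mu^2}.$$
Bounded convergence proves (6).

The relation $\kappa=(1-\mu)\{1+1/(\theta\mu)\}$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and gives the two limiting behaviors. The derivative of the limit in (6) with respect to $\mu$ has the sign of $1-2\mu-\theta\mu^2$. It vanishes at $\mu=1/(1+\sqrt{1+\theta})$. At this point $\kappa=(1+\theta)/\theta=1/\rho$ and the limit equals $(\sqrt{1+\theta}-1)/2$, which is (7). ∎

## Appendix B. Proof of Theorem 2

Constants $C$ may change from line to line. Since $\|A(f)\|\le\|\mathcal R\|\max_j\|f_j\|$, the matrices $A$, $A(1)$, and $A(y^*)$ have bounded operator norms. Also $|e|\le C\sqrt m$.

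Let $A_0$ be the off-diagonal part of $A$, and let $G=(A_0+A_0')/2$. Using (1), $\sum_j\xi_j=0$, and $\xi_j^2=pq+(q-p)\xi_j$,
$$\hat\beta-\beta=\frac{\xi'(e+A\xi)}{\xi'A(1)\xi}=\frac{pq\,\mathrm{tr}A+Q(\xi)}{\xi'A(1)\xi},\qquad Q(\xi)=a'\xi+\xi'G\xi. \tag{B.1}$$

*Step 1: Coupling with independent assignments.* We use Hájek's coupling,[22] as do Lu et al.[10] Draw independent Bernoulli$(p)$ variables $T_j^*$, and put $\xi^*=T^*-p$. Switch uniformly chosen clusters from the arm that is too large, one at a time, until $mp$ are treated. The result is a completely randomized assignment $T$. The number of switches is $O_p(\sqrt m)$. With probability tending to one, each switch is chosen from at least $m/C$ clusters.

Consider a function $\mathbf c'\xi+\xi'H\xi$ with $|\mathbf c|\le C\sqrt m$ and $\|H\|\le C$. Under independent assignment it equals $pq\,\mathrm{tr}H+O_p(\sqrt m)$. Its Lipschitz constant on $[-1,1]^m$ is $O(\sqrt m)$, and the path stays within Euclidean distance $O_p(m^{1/4})$ of $\xi^*$. Hence, uniformly along the path,
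$$\mathbf c'\xi+\xi'H\xi=pq\,\mathrm{tr}H+O_p(m^{3/4}). \tag{B.2}$$
In particular, the denominator of (B.1) is $mpq\{1+o_p(1)\}$.

Switching cluster $j$ changes $Q$ by $\pm(a+2G\xi)_j$. This increment has bounded conditional second moment. Its conditional mean is $O(1/m)$ times either $(q\mathbf 1-\xi)'(a+2G\xi)$ or $(p\mathbf 1+\xi)'(a+2G\xi)$. Because $\mathbf 1'a=0$ and $\mathrm{tr}\,G=0$, (B.2) shows that these conditional means are uniformly $O_p(m^{-1/4})$. Their sum and the sum of the centered increments are both $O_p(m^{1/4})$. Thus
$$Q(\xi)-Q(\xi^*)=o_p(\sqrt m).$$

*Step 2: Normality.* The variable $Q(\xi^*)$ has mean zero and variance $mp^2q^2V$. We use Theorem 2.1 of Mossel et al.[23] It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third moments. It states that replacing the variables by standard normals changes the distribution function uniformly by $o(1)$ if the largest influence tends to zero. The influence of a variable is the sum of the squared coefficients of the terms containing it.

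After standardization, the influence of $\xi_j^*$ is at most $C(a_j^2+1)/m$, which tends to zero uniformly. We may therefore use normal variables $Z_j$. Diagonalizing $G$ gives a sum of the form $\sum_j\{c_jZ_j+\lambda_j(Z_j^2-1)\}$ with $\max_j|\lambda_j|\le C$. Every fixed cumulant of order three or more is $O(m)$, while the variance is of order $m$. The standardized sum is therefore asymptotically normal. With (B.1) and $\mathrm{tr}A=O(\sqrt m)$, this proves the first claim.

*Step 3: Variance estimation.* Put $f=y^*-\bar{\bar y}^*+d\xi$ and $r=\Pi e+A\xi$. Consistency of $\hat\beta$ and (B.2) give
$$\max_{i,j}|\hat f_{ij}-f_{ij}|=o_p(1),\qquad\|\hat A-A(f)\|=o_p(1),\qquad|\hat r-r|=o_p(\sqrt m).$$
The bracket in (9) therefore equals $U_1+U_2+o_p(m)$, where
$$U_1=\sum_j\xi_j^2r_j^2,\qquad U_2=\sum_{j\ne l}K_{jl}K_{lj},\qquad K_{jl}=\xi_lA(f)_{jl}.$$

Column $l$ of $K$ depends only on $T_l$, and all rows and columns of $K$ have bounded norm. Switching cluster $l$ thus changes $U_2$ by at most $C$. It changes $U_1$ by at most
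$$C\Big(1+r_l^2+\Big|\sum_jA_{jl}\xi_j^2r_j\Big|\Big). \tag{B.3}$$
Since $|r|^2\le Cm$ for every assignment, the average of (B.3) over $l$ is bounded. The coupling therefore changes $U_1$ and $U_2$ by $O_p(\sqrt m)$.

Under independent assignment, $\sum_lEr_l^4\le C\{m+\sum_l(\Pi e)_l^4\}=o(m^2)$. The Efron–Stein inequality and these increment bounds show that $U_1$ and $U_2$ have variance $o(m^2)$.

It remains to compute their means under independent assignment. We have
$$\xi_jr_j=pqA_{jj}+\xi_j\{\tilde a_j+(A_0\xi)_j\},\qquad\tilde a_j=a_j+(q-p)\,\mathrm{tr}A/m,$$
and $EK_{jl}=pqA_{jl}$. Hence
$$EU_1=p^2q^2\sum_jA_{jj}^2+pq|\tilde a|^2+p^2q^2\|A_0\|_F^2,\qquad EU_2=p^2q^2\sum_{j\ne l}A_{jl}A_{lj}.$$
Since $|\tilde a|^2=|a|^2+O(1)$, division by $mp^2q^2$ proves the second claim. ∎

## Appendix C. Proof of Theorem 3

*Step 1: The design matrix.* The matrix Chernoff inequality[24] gives, for $0<\delta<1$,
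$$\Pr\Big(\Big\|\frac1m\sum_jW_j-I\Big\|>\delta\Big)\le2k\exp\Big(-\frac{\delta^2m}{3K_m}\Big)\to0.$$
Since $K_m=o(m)$, this convergence persists uniformly after deleting one or two clusters. With probability tending to one, every affine function therefore satisfies
$$\|\alpha+\mathbf x'\boldsymbol\gamma\|^2\ge m(\alpha+\bar{\bar{\mathbf x}}'\boldsymbol\gamma)^2+m|\boldsymbol\gamma|^2/2, \tag{C.1}$$
and similarly in each deleted sample. Also $E|\bar{\bar{\mathbf x}}|^2\le\theta k/m=O(1)$.

The quantity $\|(I-P_{jj})^{-1}\|-1$ is the supremum of $\|g_j\|^2/\sum_{l\ne j}\|g_l\|^2$ over affine functions $g$. By the deleted-sample version of (C.1), it is at most $C(1+K_m+\max_l|\bar{\mathbf x}_l|^2)/m$. Thus
$$\max_j\|(I-P_{jj})^{-1}\|=O_p(1). \tag{C.2}$$
By (10), $\|\mathcal R\|=O_p(1)$. Since $\beta-E\bar\tau_j=o_p(1)$, replacing $d$ by $\tau-E\bar\tau_j$ changes $V$ by $o_p(1)$. We make this replacement below.

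*Step 2: Reduction to prediction error.* Give each cluster an independent random sign $\epsilon_j$, and define
$$f_{ij}=u_{ij}+\sqrt{2pq}\,\epsilon_jd_{ij}.$$
The definition of $\boldsymbol\gamma_W$ and (C3) give $|\boldsymbol\gamma_W|\le C$. Consequently $E\|f_j\|^2$, $E\bar f_j^4$, and $Et_j^4$ are bounded.

Let $(\hat\alpha,\hat{\boldsymbol\gamma})$ be the WLS coefficients for $f$, with superscripts denoting deleted clusters. Put
$$\zeta_j=t_j-\hat\alpha^{(j)}-\bar{\mathbf x}_j'\hat{\boldsymbol\gamma}^{(j)},\qquad L=\frac1m|\Pi\zeta|^2.$$
The LOO map annihilates affine functions of the covariates, so $e=\mathcal Ru$. Linearity then gives $\Pi\zeta=a+\sqrt{2pq}\,\Pi A_0\epsilon$. We have $\|\Pi A_0\|_F^2\ge\|A_0\|_F^2-\|A_0\|^2$ and $\sum_{j\ne l}A_{jl}A_{lj}\le\|A_0\|_F^2$. Comparison with (8) yields
$$pqV\le E_\epsilon L+o_p(1), \tag{C.3}$$
where $E_\epsilon$ averages over the signs. If $d=0$, then $pqV=L$.

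*Step 3: A law of large numbers.* Let $R(\boldsymbol\gamma)=E(t_j-\bar{\mathbf x}_j'\boldsymbol\gamma)^2$. We show that
$$L=R(\hat{\boldsymbol\gamma})+o_p(1). \tag{C.4}$$

The full fit minus the fit without cluster $j$ equals $P$ applied to the held-out residuals (10), extended by zero. By (C.2), the squared norms of these differences sum to $O_p(\|f\|^2)=O_p(m)$. By (C.1),
$$\sum_j\big\{(\hat\alpha-\hat\alpha^{(j)})^2+|\hat{\boldsymbol\gamma}-\hat{\boldsymbol\gamma}^{(j)}|^2\big\}=O_p(1). \tag{C.5}$$
Also $|\hat\alpha|+|\hat{\boldsymbol\gamma}|=O_p(1)$ by (C.1), so all the deleted coefficients are uniformly $O_p(1)$. Applying (C.5) to $m-1$ clusters and using exchangeability gives $|\hat{\boldsymbol\gamma}^{(1)}-\hat{\boldsymbol\gamma}^{(1,2)}|\to0$ in probability.

Project all slope estimates onto a ball of fixed radius, setting them to zero if undefined, and denote the results by tildes. Put
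$$D_j=(t_j-\bar{\mathbf x}_j'\tilde{\boldsymbol\gamma}^{(j)})^2-R(\tilde{\boldsymbol\gamma}^{(j)}).$$
Let $D_1^\circ$ and $D_2^\circ$ use $\tilde{\boldsymbol\gamma}^{(1,2)}$ instead. Given the other clusters, they are independent with mean zero.

Both $\tilde{\boldsymbol\gamma}^{(1)}$ and $\tilde{\boldsymbol\gamma}^{(1,2)}$ are independent of cluster 1. The fourth moment bounds therefore give $ED_1^2\le C$ and
$$E(D_1-D_1^\circ)^2\le C\,E|\tilde{\boldsymbol\gamma}^{(1)}-\tilde{\boldsymbol\gamma}^{(1,2)}|^2\to0.$$
Thus $ED_1D_2\to0$, and $m^{-1}\sum_jD_j\to0$ in mean square. The same argument shows that the average of $t_j-\bar{\mathbf x}_j'\tilde{\boldsymbol\gamma}^{(j)}$ tends to zero.

For a large enough radius, no slope is altered with probability arbitrarily close to one. By (C.5), the average of $R(\hat{\boldsymbol\gamma}^{(j)})$ equals $R(\hat{\boldsymbol\gamma})+o_p(1)$, and the intercepts contribute $o_p(1)$ to $L$ after centering. This proves (C.4).

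The same truncation and fourth moment bounds, applied with $f=u$, give $\max_j|e_j|=O_p(m^{1/4})$. With Step 1 and Remark 6, this verifies the stated parts of (C4) and (C5).

*Step 4: The ridge inequality.* Let
$$\eta_j=\bar f_j-\hat\alpha-\bar{\mathbf x}_j'\hat{\boldsymbol\gamma},\qquad \mathbf s_j=\frac1{n_j}\sum_i\dot{\mathbf x}_{ij}f_{ij}.$$
The definition of $\boldsymbol\gamma_W$ and the symmetry of $\epsilon_j$ give $E\mathbf s_j=\mathbf 0$. Also $E|\mathbf s_j|^2\le K_mE\|f_j\|^2=o(m)$. The normal equations are $\sum_j\eta_j=0$ and
$$\frac1m\sum_j\bar{\mathbf x}_j\eta_j=\Big(\frac1m\sum_jW_j\Big)\hat{\boldsymbol\gamma}-\frac1m\sum_j\mathbf s_j=\hat{\boldsymbol\gamma}+o_p(1),$$
with the remainder measured in Euclidean norm.

Let $\mathbf c=E\bar{\mathbf x}_jt_j$, which satisfies $|\mathbf c|^2\le\theta Et_j^2$. By (C6) and the normal equations,
$$\begin{aligned}
R(\hat{\boldsymbol\gamma})-Et_j^2&\le(\theta\hat{\boldsymbol\gamma}-2\mathbf c)'\hat{\boldsymbol\gamma}\\
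&=\frac1m\sum_j\big\{\eta_j(\theta\bar f_j-2\mathbf c'\bar{\mathbf x}_j)-\theta\eta_j^2\big\}+o_p(1)\\
&\le\frac1{4\theta m}\sum_j(\theta\bar f_j-2\mathbf c'\bar{\mathbf x}_j)^2+o_p(1).
\end{aligned}\tag{C.6}$$
The last line maximizes a quadratic in each $\eta_j$. It no longer involves the fitted regression. It is an average of independent terms with bounded variance, so it equals its mean plus $o_p(1)$.

Write $\mathbf c=\mathbf c_u+(q-p)\mathbf c_d$, where $\mathbf c_u=E\bar{\mathbf x}_j\bar u_j$ and $\mathbf c_d=E\bar{\mathbf x}_j\bar d_j$. By (C6),
$$E(\theta\bar u_j-2\mathbf c_u'\bar{\mathbf x}_j)^2=\theta^2\sigma_u^2-4\theta|\mathbf c_u|^2+4E(\mathbf c_u'\bar{\mathbf x}_j)^2\le\theta^2\sigma_u^2,$$
and $E(\mathbf c_d'\bar{\mathbf x}_j)^2\le\theta|\mathbf c_d|^2\le\theta^2\sigma_\tau^2$. The triangle inequality, independence of the signs, and (C.4) now give
$$L\le\ell_m+o_p(1),\qquad \ell_m=Et_j^2+\frac\theta4\big\{(\sigma_u+2|q-p|\sigma_\tau)^2+2pq\sigma_\tau^2\big\}.$$

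*Step 5: Averaging over the signs.* The variable $L$ is the squared norm of an affine function of independent signs. Expanding its square gives $E_\epsilon L^2\le3(E_\epsilon L)^2$. For each $\delta>0$, the Cauchy–Schwarz inequality yields
$$E_\epsilon L\le\ell_m+\delta+\sqrt3\,(E_\epsilon L)\,\Pr\nolimits_\epsilon(L>\ell_m+\delta)^{1/2}.$$
The last probability tends to zero in probability, so $E_\epsilon L\le\ell_m+o_p(1)$. With (C.3), this proves (11). When $\sigma_\tau=0$, we have $V^o=\sigma_u^2/(pq)$, and (12) follows.

*Step 6: WLS.* Let $g$ have norm one, be supported on cluster $j$, and have mean zero there. Its inner product with $\alpha+\mathbf x'\boldsymbol\gamma$ is at most $K_m^{1/2}|\boldsymbol\gamma|$, so (C.1) gives $\|Pg\|^2\le2K_m/m$. Hence $P_{jj}1_j=h_j1_j+o_p(1)$ in norm, uniformly in $j$.

By (10) and (C.2), the map from $f$ to the cluster means of $f-Pf$ therefore differs from $\mathrm{diag}(1-h_j)\mathcal R_{\rm LOO}$ by $o_p(1)$ in operator norm. By (C.2), $(1-\bar h)^{-1}=O_p(1)$. If $\max_j|h_j-\bar h|=o_p(1)$, it follows that $\|\mathcal R_{\rm WLS}-\mathcal R_{\rm LOO}\|=o_p(1)$. The two values of (8) then differ by $o_p(1)$, which proves (b). ∎
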